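\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\newcommand{\Cut}{\mathrm{Cut}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Spec}{\operatorname{Spec}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}

\title{On the locality of the Triangle-Free Cut problem and its clique-free variants.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far the vertices of a $k$-colourable graph must look in order to find a triangle-free cut. In the LOCAL model the answer is $\tilde\Theta(\sqrt n)$ for $k=3$ and $\Theta(n)$ for $k=4$. More generally, for fixed $k\ge s$, we find the exact exponent for cutting a $k$-colourable graph into a fixed number of $K_s$-free parts, provided that $s$ is a prime power. This proviso cannot be dropped. If $s$ is not a prime power, every $s$-colourable graph can be cut into five $K_s$-free parts in $O(n^{\varepsilon})$ rounds, for each $\varepsilon>0$. For all other pairs $k\ge s\ge2$, any fixed number of parts requires $n^{\Omega(1)}$ rounds.
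\end{abstract}

\section{Introduction}

A triangle-free cut divides the vertices of a graph into two parts, neither containing a triangle. Jain \cite{Jain} proved that deciding whether one exists is NP-Complete for $5$-colourable graphs, and Karpi\'nski and Piecuch \cite{KP} studied the problem with more parts. A $4$-colourable graph always has such a cut, and \cite{Jain} ends by asking how hard it is to find one in a $3$-colourable or $4$-colourable graph. For $3$-colourable graphs, random recolouring does so in polynomial time \cite{McD}.

We consider a different resource. Suppose that each vertex has to choose its own side after seeing only a ball around itself. How large must the ball be? This radius is the number of rounds in Linial's LOCAL model \cite{Lin}. The cut is guaranteed by a colouring, and finding that colouring can require linear radius. We show that for $4$-colourable graphs the cut also requires linear radius, while for $3$-colourable graphs the right radius is $\sqrt n$, up to logarithmic factors.

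The closest earlier work is that of Coiteux-Roy et al.\ \cite{CR}. Building on graphs of Bogdanov \cite{Bog}, they proved that properly $c$-colouring a $k$-colourable graph takes $\tilde\Theta(n^{1/\alpha})$ rounds, where $\alpha=\lfloor (c-1)/(k-1)\rfloor$. A proper colouring is a cut into $K_2$-free parts. We extend their theorem to $K_s$-free parts for every prime power $s$.

Our main result is that the extension is false for every other $s$. For example, cutting a $6$-colourable graph into five $K_6$-free parts takes $O(n^\varepsilon)$ rounds for each $\varepsilon>0$. With $5$ or $7$ in place of $6$, no fixed number of parts achieves this.

Non-prime-powers are known to be exceptional in equivariant topology \cite{Oz,AKS} and in wait-free renaming \cite{CaR}. In particular, Avvakumov, Karasev and Skopenkov \cite[Theorem 6]{AKS} showed that, for such $s$, every complex with a free action of the symmetric group $S_s$ maps equivariantly to $(\R^2)^s$ minus the diagonal. This removes the usual topological obstruction, but it does not give an algorithm. An equivariant map labels a whole clique at once, whereas a vertex lies in many cliques and must give one answer. We obtain consistent answers by a different method, based on \'etale homotopy theory.

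\section{Preliminaries}

Graphs are finite and simple, and need not be connected. The input graph has $n$ vertices. All other parameters are fixed, and $\tilde O$, $\tilde\Theta$ hide powers of $\log n$. We write $[N]=\{1,\dots,N\}$ and
\[
\Delta=\Big\{t\in\R_{\ge0}^N:\ \sum_i t_i=1\Big\}.
\]

\subsection{Clique-free cuts}

\begin{definition}
A {\bf $K_s$-free $c$-cut} of a graph is a partition of its vertices into $c$ parts, possibly empty, none of which contains an $s$-clique.
\end{definition}

\begin{definition}
The {\bf search problem $\Cut(k,s,c)$}: {\it given a graph which is promised to be $k$-colourable, find a $K_s$-free $c$-cut.} No colouring is supplied.
\end{definition}

We always assume that $2\le s\le k\le c(s-1)$. A solution then exists, since we can put up to $s-1$ colour classes into each part. If $k<s$ there is nothing to do, and if $k>c(s-1)$ the graph $K_k$ has no solution. The search problems of \cite{Jain} are $\Cut(3,3,2)$ and $\Cut(4,3,2)$. (The two parts are required to be non-empty there, which is automatic once the graph has a triangle.)

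\subsection{The LOCAL model}

\begin{definition}
Let the vertices carry distinct identifiers of $O(\log n)$ bits. In a {\bf $T$-round algorithm}, the output of a vertex is a function of $n$ and of the labelled subgraph induced by its ball of radius $T$. In a {\bf randomised} algorithm the vertices also carry independent random strings, and on each valid input the whole output must be correct with probability at least $2/3$.
\end{definition}

This agrees with the message-passing definition up to one round. Our algorithms are deterministic, and our lower bounds hold for randomised algorithms. The following is the network decomposition of \cite[Sections 2.1 and 4]{CR}, applied to the $r$-th power of the graph.

\begin{fact}\label{f:nd}
For fixed $N$ and $r$, a deterministic algorithm with $\tilde O(n^{1/N})$ rounds partitions the vertices into clusters and assigns each cluster to one of $N$ layers, so that vertices of the same cluster are at distance $\tilde O(n^{1/N})$, and distinct clusters of the same layer are at distance greater than $r$.
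\end{fact}

\section{Locality of Triangle-Free Cut and its prime power variants}

\begin{thm}\label{t:pp}
Let $2\le s\le k\le c(s-1)$ and
\[
\alpha=\left\lfloor\frac{(s-1)(c-1)}{k-s+1}\right\rfloor .
\]
Then $\Cut(k,s,c)$ can be solved in $\tilde O(n^{1/\alpha})$ rounds. If $s$ is a prime power, it requires $\Omega(n^{1/\alpha})$ rounds.
\end{thm}

For triangle-free cuts we have $\alpha=2$ when $k=3$ and $\alpha=1$ when $k=4$. Since $n$ rounds always suffice, the two complexities are $\tilde\Theta(\sqrt n)$ and $\Theta(n)$. The three subsections below prove the theorem.

\subsection{The algorithm}

We adapt the ``hiding trick'' of \cite{CR}. Apply Fact \ref{f:nd} with $N=\alpha$ and $r=3$. Each cluster properly $k$-colours the subgraph induced by itself and its neighbours. If a vertex gets a colour $j\le k-s+1$ from a cluster of layer $i$, give it the mark $(i,j)$.

The enlarged clusters of one layer are disjoint and non-adjacent. So the vertices with a given mark form an independent set. Every $s$-clique lies in an enlarged cluster, where only $s-1$ colours give no mark. So every $s$-clique has a marked vertex.

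There are $\alpha(k-s+1)\le(s-1)(c-1)$ marks. Divide them into $c-1$ groups of size at most $s-1$. A marked vertex joins part $h$, where $h$ is the first group containing one of its marks. Unmarked vertices join part $c$. Each of the first $c-1$ parts is $(s-1)$-colourable, and the last has no marked vertex. Hence all parts are $K_s$-free.

\subsection{Locally colourable graphs without a cut imply a lower bound}

Fix $N\ge2$. For $m\ge1$ define a graph $G_m$, in the spirit of \cite{Bog}, as follows. A vertex is a pair $(x,a)$, where $x\in\Z_{\ge0}^N$ has sum $m$, and $a$ assigns a colour $a_i\in[k]$ to each $i\in\supp x$. Vertices $(x,a)$ and $(y,b)$ are adjacent if
\[
\|x-y\|_\infty\le1\quad\text{and}\quad a_i\ne b_i\ \text{ for all } i\in\supp x\cap\supp y .
\]
There are no loops, and there are at most $k^N(m+1)^{N-1}$ vertices. The next lemma is the indistinguishability argument of \cite{Lin,CR}.

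\begin{lem}\label{l:fool}
If no $G_m$ has a $K_s$-free $c$-cut, then $\Cut(k,s,c)$ requires $\Omega(n^{1/(N-1)})$ rounds.
\end{lem}

\begin{proof}
Suppose that $T$ rounds suffice for $n$ vertices, and put $m=N(T+2)$. It is enough to show that $n<Nk^N(m+1)^{N-1}$, so assume otherwise.

Let $H_i$ be the subgraph of $G_m$ induced by the vertices with $x_i>0$. It is properly $k$-coloured by $a_i$. Let $Z_i$ be the set of vertices with $x_i\ge T+1$. A vertex of $Z_i$ has the same ball of radius $T$ in $H_i$ as in $G_m$. Every vertex has a coordinate $x_i\ge T+2$, so every clique lies in some $Z_i$.

Take $N$ disjoint copies of $G_m$, with distinct identifiers from $[n]$, and apply the algorithm's rule for $n$ vertices. In each copy, some $s$-clique always lands in a single part. So each copy has an index $i$ such that this happens inside $Z_i$ with probability at least $1/N$. Keep only the corresponding $H_i$ from each copy, and add isolated vertices until there are $n$. The resulting graph is $k$-colourable. By independence, the algorithm succeeds on it with probability at most $(1-1/N)^N<2/3$, a contradiction.
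\end{proof}

\subsection{The graphs $G_m$ have no cut}

We use equivariant topology, as Alon, Frankl and Lov\'asz \cite{AFL} did for Kneser hypergraphs. The coincidence we look for is of the ``equal coefficients'' type studied by Sober\'on \cite{Sob}.

\begin{fact}[\cite{Oz,Vol}]\label{f:vol}
Let $\Gamma$ be an elementary abelian $p$-group, and let $W$ be a real representation of $\Gamma$ of dimension $d$ with no non-zero fixed vector. Every equivariant continuous map from a $(d-1)$-connected finite $\Gamma$-complex to $W$ has a zero.
\end{fact}

\begin{lem}\label{l:top}
Let $\Gamma$ be an elementary abelian $p$-group, and let $S\subseteq\Gamma$ have $s$ elements. Let $D$ be a non-empty compact polyhedron of tuples $(z_\gamma)_{\gamma\in\Gamma}$ of probability distributions on $[k]$, invariant under translation of the index. Suppose that:
\begin{enumerate}
\item in each tuple, the $z_\gamma$ with $\gamma\in S$ have pairwise disjoint supports;
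\item $D$ is $(\ell-2)$-connected, where $N\ell>(|\Gamma|-1)(c-1)$.
\end{enumerate}
Then no $G_m$ has a $K_s$-free $c$-cut.
\end{lem}

\begin{proof}
Fix any partition of $G_m$ into $c$ parts. Given $t\in\Delta$, choose $\theta\in[0,1)$ uniformly and put
\[
x_i=\lfloor m(t_1+\dots+t_i)+\theta\rfloor-\lfloor m(t_1+\dots+t_{i-1})+\theta\rfloor .
\]
Then $\sum_i x_i=m$ and $x_i\in\{\lfloor mt_i\rfloor,\lceil mt_i\rceil\}$. So $\supp x\subseteq\supp t$, and any two outcomes differ by at most $1$ in each coordinate. The distribution of $x$ is continuous in $t$.

A point of the $N$-fold join $D^{*N}$ consists of $t\in\Delta$ and a tuple $z^i\in D$ for each $i\in\supp t$. Given such a point and $\gamma\in\Gamma$, draw $x$ as above, and then draw $a_i$ from $z^i_\gamma$ independently for $i\in\supp x$. Let $g_\gamma\in\R^c$ be the distribution of the part containing $(x,a)$. It is continuous on $\Delta\times D^N$ and does not depend on $z^i$ when $t_i=0$. So it is continuous on the join.

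Subtract from each $g_\gamma$ the average of all of them. This gives an equivariant map from $D^{*N}$ to the space of $|\Gamma|\times c$ matrices with zero row and column sums. That space has dimension $d=(|\Gamma|-1)(c-1)$ and no non-zero fixed vector. The join is $(N\ell-2)$-connected, and $N\ell-2\ge d-1$. By Fact \ref{f:vol}, all the $g_\gamma$ agree at some point.

At this point, pick a part of positive probability. For each $\gamma\in S$, pick a possible outcome $(x,a)$ of the draw for $\gamma$ that lies in this part. By condition 1, these $s$ vertices are pairwise adjacent.
\end{proof}

Now let $s$ be a prime power. Let $\Gamma=S$ be elementary abelian of order $s$, and let $D$ consist of all tuples with pairwise disjoint supports. This is the $s$-fold deleted product of the simplex with $k$ vertices, which is $(k-s-1)$-connected \cite{BSS}. So Lemma \ref{l:top} applies with $\ell=k-s+1$ and $N=\alpha+1$. Lemma \ref{l:fool} gives the bound $\Omega(n^{1/\alpha})$, and Theorem \ref{t:pp} follows. \qed

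\section{Polynomial locality when $k>s$}

One spare colour is enough to give a polynomial lower bound for every $s$.

\begin{thm}\label{t:spare}
Let $2\le s<k\le c(s-1)$, and let $p>s^2$ be a prime. Then $\Cut(k,s,c)$ requires $\Omega(n^{1/((p-1)(c-1))})$ rounds.
\end{thm}

\begin{proof}
Write $p=us+v$ with $0\le v<s\le u$. Divide the cycle $\Gamma=\Z/p$ into $v$ arcs of length $s+1$ and $u-v$ arcs of length $s$, and number the elements of each arc $1,2,\dots$ in order. This defines a map $b:\Gamma\to[k]$ which is injective on any $s$ consecutive residues.

Let $z_\gamma$ be the point mass at $b(\gamma)$, let $D$ be the set of translates of this tuple, and let $S=\{1,\dots,s\}$. Apply Lemmas \ref{l:top} and \ref{l:fool} with $\ell=1$ and $N=(p-1)(c-1)+1$.
\end{proof}

\section{Subpolynomial locality when $k=s$ is not a prime power}

\begin{thm}\label{t:main}
Let $s\ge2$ not be a prime power. For every $\varepsilon>0$, a deterministic algorithm finds a $K_s$-free $5$-cut of any $s$-colourable graph in $O(n^\varepsilon)$ rounds.
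\end{thm}

The algorithm of Theorem \ref{t:pp} spends a new mark on each layer. We now blend any number of layers into five parts, using vector weights that can never be shared equally among $s$ vertices.

\begin{lem}\label{l:key}
Let $s\ge2$ not be a prime power, and let $N\ge1$. There are continuous maps $\mu_1,\dots,\mu_N:\Delta\to\R^4$ such that:
\begin{enumerate}
\item $\mu_i(t)=0$ whenever $t_i=0$;
\item for every $t\in\Delta$ and every partition of $[N]$ into sets $B_1,\dots,B_s$, possibly empty, the sums $\sum_{i\in B_j}\mu_i(t)$ are not all equal.
\end{enumerate}
\end{lem}

\subsection{The weights imply the algorithm}

Fix $N>1/\varepsilon$. For $t\in\Delta$ and $B\subseteq[N]$ put
\[
\varphi(t,B)=\sum_{i\in B}\mu_i(t)-\frac1s\sum_{i=1}^N\mu_i(t).
\]
For given $t$, this depends only on $B\cap\supp t$. By Lemma \ref{l:key} and compactness, there is $\delta>0$ such that
\begin{equation}\label{e:bal}
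\sum_{j=1}^s\varphi(t,B_j)=0\qquad\text{and}\qquad\sum_{j=1}^s|\varphi(t,B_j)|\ge\delta
\end{equation}
whenever each element of $\supp t$ lies in exactly one of $B_1,\dots,B_s$.

Let $u_1,\dots,u_5\in\R^4$ be unit vectors forming a regular simplex centred at $0$. There is $\kappa>0$ with $\max_h\langle y,u_h\rangle\ge\kappa|y|$ for all $y$. Choose $\eta>0$ with $s\eta<\kappa(\delta-s\eta)$. By uniform continuity, choose an integer $L\ge1$ such that $|\varphi(t,B)-\varphi(t',B)|\le\eta$ for all $B$ whenever $\|t-t'\|_1\le2N/L$. These constants depend only on $s$ and $N$.

The algorithm is as follows.
\begin{enumerate}
\item Apply Fact \ref{f:nd} with $N$ layers and $r=2L$. The $L$-neighbourhoods of the clusters of one layer are then disjoint.
\item Each cluster properly $s$-colours the subgraph induced by its $L$-neighbourhood. Let $B(v)$ be the set of layers in which $v$ gets colour $1$.
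\item Each vertex $v$ computes $w_i(v)=\max(0,L-d_i(v))$, where $d_i(v)$ is its distance from layer $i$. It puts $t(v)=w(v)/\|w(v)\|_1$.
\item It puts $y_v=\varphi(t(v),B(v))$ and joins the first part $h$ maximising $\langle y_v,u_h\rangle$.
\end{enumerate}
This takes $\tilde O(n^{1/N})=O(n^\varepsilon)$ rounds. The last step is a lookup in a fixed finite table, indexed by $w(v)$ and $B(v)$.

Every vertex lies in a layer, so $\|w(v)\|_1\ge L$. For adjacent $v,v'$ we have $\|w(v)-w(v')\|_1\le N$, and hence $\|t(v)-t(v')\|_1\le2N/L$.

Now let $v_1,\dots,v_s$ be a clique, and put $t=t(v_1)$. If $t_i>0$, then $v_1$ is within distance $L-1$ of a cluster of layer $i$. That cluster colours the whole clique, so $i$ lies in exactly one $B(v_j)$. Thus \eqref{e:bal} applies to the sets $B(v_j)$. Since $|y_{v_j}-\varphi(t,B(v_j))|\le\eta$, we get
\[
\Big|\sum_jy_{v_j}\Big|\le s\eta\qquad\text{and}\qquad\sum_j|y_{v_j}|\ge\delta-s\eta .
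\]
If the whole clique joined part $h$, then
\[
s\eta\ge\sum_j\langle y_{v_j},u_h\rangle\ge\kappa(\delta-s\eta),
\]
contrary to the choice of $\eta$. So Theorem \ref{t:main} follows from Lemma \ref{l:key}.

\subsection{Results quoted from homotopy theory}

We shall solve a homotopy version of Lemma \ref{l:key} at each prime and over $\Q$, and then combine the solutions. The use of \'etale homotopy types to construct maps of $p$-completed spaces goes back to work on the Adams conjecture; see \cite{Sul}.

Functors to spaces may be taken homotopy coherent. We apply them only to diagrams indexed by a finite poset, and these can be replaced by weakly equivalent strict diagrams. Call a scheme {\it $p$-acyclic} if its \'etale cohomology with coefficients in $\F_p$ is $\F_p$ in degree $0$ and vanishes in other degrees. We write $\Z_p$ for the $p$-adic integers.

\begin{fact}[{\cite{AM,Sul}, \cite[Section 3]{Lur}}]\label{f:et}
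For each prime $p$ there is a functor $E_p$ from schemes to spaces, with a natural map $V(\C)\to E_p(V)$ for complex varieties $V$, such that:
\begin{enumerate}
\item if $M$ is $p$-acyclic, then $E_p(M)$ is weakly contractible;
\item if $V(\C)$ is simply connected, then the map is its $p$-completion, so that $E_p(V)$ is connected and $\pi_jE_p(V)=\pi_jV(\C)\otimes\Z_p$.
\end{enumerate}
\end{fact}

Here $E_p$ is the homotopy limit of the $p$-profinite completion of the \'etale homotopy type. Property 1 holds because $\F_p$-cohomology detects equivalences of $p$-profinite spaces. Property 2 comes from Artin's comparison theorem.

\begin{fact}[{\cite[XV 2.1 and XVI 1.6]{SGA}}]\label{f:acyc}
Let $R$ be the strict henselisation of $\Z$ at a prime $q$, and fix an embedding $R\to\C$. Let $\mathcal O$ be the henselised local ring of a smooth $R$-scheme at a closed point of its special fibre. Then $\Spec(\mathcal O\otimes_R\C)$ is $p$-acyclic for every prime $p\ne q$.
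\end{fact}

This is the local acyclicity of smooth morphisms, together with the invariance of cohomology under the extension from $\overline\Q$ to $\C$.

\begin{fact}[\cite{BG}]\label{f:rat}
Let $A_{PL}(Y)$ be Sullivan's algebra of rational forms on a space $Y$. Let $E_0(Y)$ be the derived space of maps $A_{PL}(Y)\to\Q$ of commutative differential graded algebras. If $Y$ is simply connected and of finite type, the natural map $Y\to E_0(Y)$ is its rationalisation, so that $E_0(Y)$ is connected and $\pi_jE_0(Y)=\pi_jY\otimes\Q$.
\end{fact}

\begin{fact}[{Cirici and Horel \cite[Theorem 8.1]{CH}}]\label{f:formal}
For complements $U$ of complex affine hyperplane arrangements, the commutative differential graded algebras $A_{PL}(U)$ and $H^*(U;\Q)$ are connected by a zigzag of quasi-isomorphisms which is natural for algebraic maps.
\end{fact}

Their theorem says that $A_{PL}$ is formal as a lax symmetric monoidal functor on varieties whose $H^j$ is pure of weight $2j$ for all $j$. Arrangement complements have this property, and the diagonal maps give the algebra structures.

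\subsection{Existence of the weights}

\begin{proof}[Proof of Lemma \ref{l:key}]
A {\it diagram} $Y$ is a functor $I\mapsto Y_I$ from the non-empty subsets of $[N]$, ordered by inclusion, to spaces. Let $\Delta_I$ be the face of $\Delta$ consisting of the points supported in $I$. A {\it section} of $Y$ is a family of continuous maps $\Delta_I\to Y_I$ compatible with inclusions.

The diagram of faces is built by attaching one cell for each $I$, so the space of sections is the homotopy limit of $Y$. In particular, having a section is invariant under objectwise weak equivalences. A map of diagrams carries sections to sections. If every $Y_I$ is weakly contractible, a section exists, by extending over one face at a time.

\medskip\noindent{\it Step 1: two diagrams of varieties.}
For $z\in\C^I$ and $B\subseteq I$, write $z(B)=\sum_{i\in B}z_i$. Put
\begin{align*}
A_I&=\{z\in\C^I: z(I)=s\},\\
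U_I&=\{z\in A_I: z(B)\ne1\text{ for all }B\subseteq I\},\\
X_I&=A_I\setminus\bigcup\{z: z(B_1)=\dots=z(B_s)=1\},
\end{align*}
where the union is over the partitions of $I$ into $s$ non-empty sets. Then $U_I\subseteq X_I$, and padding with zero coordinates makes both $U$ and $X$ into diagrams.

Each $U_I$ is the complement of an affine hyperplane arrangement in $A_I$. Each $X_I$ is the complement of finitely many affine subspaces of real codimension $2(s-1)\ge10$. So $X_I$ is $2$-connected and of finite type, and its homotopy groups are finitely generated.

\medskip\noindent{\it Step 2: $E_p(X)$ has a section for every prime $p$.}
Since $s$ is not a prime power, it has a prime factor $q\ne p$. Take $R\to\C$ as in Fact \ref{f:acyc}, and let
\[
\mathcal A_I=\Spec\big(R[z_i:i\in I]/(z(I)-s)\big).
\]
This is an affine space over $R$, and its base change to $\C$ is $A_I$. Because $q$ divides $s$, the origin $z=0$ is a closed point of its special fibre. Let $\mathcal O_I$ be the henselised local ring there, and put $M_I=\Spec(\mathcal O_I\otimes_R\C)$. Padding with zeros preserves the origin, so the $M_I$ form a diagram of schemes with compatible maps $M_I\to A_I$.

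For each $B\subseteq I$, the function $z(B)-1$ has residue $-1$, and is therefore a unit of $\mathcal O_I$. So $M_I\to A_I$ factors through the open subscheme $U_I$, and hence through $X_I$. We obtain a map of diagrams $E_p(M)\to E_p(X)$. By Facts \ref{f:acyc} and \ref{f:et}, every $E_p(M_I)$ is weakly contractible. Thus $E_p(M)$ has a section, and so does $E_p(X)$.

\medskip\noindent{\it Step 3: $E_0(X)$ has a section.}
Each $U_I$ is connected, so projection to degree zero is a natural algebra map $H^*(U_I;\Q)\to\Q$. By Fact \ref{f:formal}, we have maps and quasi-isomorphisms
\[
A_{PL}(X_I)\longrightarrow A_{PL}(U_I)\simeq H^*(U_I;\Q)\longrightarrow\Q ,
\]
all natural in $I$. Take derived spaces of algebra maps to $\Q$. The last term gives a diagram of contractible spaces, and its section is carried to a section of $E_0(X)$.

\medskip\noindent{\it Step 4: combining the sections.}
Put $\widehat X=\prod_pE_p(X)$, the product being over all primes. It has a section by Step 2. Let $F_I$ be the homotopy pullback of $X_I\to\widehat X_I$ along this section $\Delta_I\to\widehat X_I$. Similarly, let $F'_I$ be the homotopy pullback of $X_I\to E_0(X_I)$ along the section of Step 3. We get maps of diagrams $F\to X$ and $F'\to X$. Since $\Delta_I$ is contractible, $F_I$ and $F'_I$ are equivalent to the homotopy fibres of the two maps. Both are simply connected, because $X_I$ is $2$-connected.

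Let $\widehat\Z=\prod_p\Z_p$. A finitely generated abelian group $\pi$ embeds in $\pi\otimes\widehat\Z$, so the long exact sequence gives
\[
\pi_jF_I=\pi_{j+1}X_I\otimes(\widehat\Z/\Z).
\]
These are $\Q$-vector spaces, since $\widehat\Z/\Z$ is uniquely divisible. Hence the reduced integral homology groups of $F_I$ are $\Q$-vector spaces too. On the other hand, $\pi\to\pi\otimes\Q$ has torsion kernel and cokernel. So the homotopy groups of $F'_I$ are torsion, and hence so are its reduced integral homology groups.

The tensor product and the torsion product of a $\Q$-vector space with a torsion group both vanish. By the K\"unneth formula, the join $F_I*F'_I$ has zero reduced homology. (Joins are used in a similar way in dimension theory \cite{Dra}.) It is also simply connected, so it is weakly contractible. Therefore $F*F'$ has a section, and so does $X*X$.

\medskip\noindent{\it Step 5: the weights.}
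Write the value of this section at $t\in\Delta$ as $(1-\tau)z\oplus\tau z'$, with $z,z'\in X_{[N]}$ and $\tau\in[0,1]$. Define
\[
\mu_i(t)=\big((1-\tau)z_i,\ \tau z'_i\big)\in\C^2=\R^4 .
\]
This expression is well defined and continuous on the join. If $t\in\Delta_I$, the value of the section comes from $X_I*X_I$, so $\mu_i(t)=0$ for $i\notin I$. This is property 1.

Suppose that a partition $B_1,\dots,B_s$ of $[N]$ gives equal sums. If $\tau<1$, then the numbers $z(B_j)$ are equal. They add up to $s$, so each is $1$, contradicting $z\in X_{[N]}$. If $\tau=1$, the same argument applies to $z'$. This is property 2.
\end{proof}

The proof of Theorem \ref{t:main} is now complete.

\section{Conclusion}

Finding a triangle-free cut takes $\tilde\Theta(\sqrt n)$ rounds in $3$-colourable graphs and $\Theta(n)$ rounds in $4$-colourable graphs. For general $k\ge s\ge2$, Theorems \ref{t:pp}--\ref{t:main} give a dichotomy. There is a fixed $c$ for which $\Cut(k,s,c)$ can be solved in $O(n^\varepsilon)$ rounds for every $\varepsilon>0$ if and only if $k=s$ and $s$ is not a prime power.

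Several questions remain when $s$ is not a prime power. For $k=s$, we have not determined whether fewer than five parts suffice. Our proof also gives no bound on $L$ in terms of $N$, so it leaves open whether a polylogarithmic number of rounds is possible. For $k>s$, the exact exponent is open.

\end{document}
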